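# A Short Proof of the Error Bound for Gradient Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Plane Gradient Inverse Reinforcement Learning (PGIRL) computes the weights of a linear reward from estimated policy gradients. Pirotta and Restelli (2016) bound the error in these weights in terms of the gradient error $\bar\epsilon$ and the inradius $\bar\rho$ of the convex hull of the estimates. This paper gives a short proof of their theorem that uses only Pythagoras' theorem and the diameter of the unit simplex. The proof yields the smaller bound $\bar\epsilon/(\sqrt2\,\bar\rho)$, and an example shows that its constant is optimal for every number of reward features $q\ge2$.

## Introduction

Inverse Reinforcement Learning (IRL) asks which reward explains the behavior of an expert. If the reward is a convex combination of known features, then at the expert's policy the same combination of the feature gradients vanishes. The PGIRL algorithm (Pirotta and Restelli 2016) uses this fact to compute the weights from gradients estimated on demonstrations. Theorem 2 of that paper, its main guarantee, controls the effect of the estimation errors.

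Our proof rests on the following observation. The error in the weights can be magnified by the factor $2\bar\rho/\bar\epsilon$ and still fit inside the unit simplex. Since the simplex has diameter $\sqrt2$, the error is at most $\bar\epsilon/(\sqrt2\,\bar\rho)$. No angles, matrix inverses or singular values are needed. The magnification argument is borrowed from finite element analysis (Ciarlet 1978) and is carried out here in full.

## Preliminaries

Consider a discounted Markov decision process with policies $\pi_\theta$, $\theta\in\mathbb R^d$, and reward features $\phi_1,\dots,\phi_q$, where $q\ge2$. Let $J_i(\theta)$ be the expected discounted sum of $\phi_i$ under $\pi_\theta$, assumed differentiable in $\theta$. As in (Pirotta and Restelli 2016), reward weights belong to the unit simplex

$$\Delta=\{\omega\in\mathbb R^q:\ \mathbf 1^{\mathrm T}\omega=1,\ \omega\succeq0\}.$$

Any $x,y\in\Delta$ have $x^{\mathrm T}y\ge0$ and Euclidean norm at most one, so

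$$\|x-y\|_2\le\sqrt2. \tag{1}$$

The expert's parameter $\theta^E$ maximizes $\sum_i\omega^E_iJ_i(\theta)$ for some $\omega^E\in\Delta$. Hence the gradients $g_i=\nabla_\theta J_i(\theta^E)$ satisfy

$$\sum_{i=1}^q\omega^E_i\,g_i=0. \tag{2}$$

The learner has estimates $\hat g_i$ with $\|g_i-\hat g_i\|_2\le\epsilon_i$. We write $\bar\epsilon=\max_i\epsilon_i$ and $A=[\hat g_1,\dots,\hat g_q]$. The convex hull of the estimates is $A\Delta$. We denote by $\bar\rho$ the radius of the largest closed $(q-1)$-dimensional ball that it contains.

If $\bar\rho>0$, the affine hull of the $q$ estimates has dimension $q-1$. The estimates are then affinely independent, that is, $A$ is injective on $\{\omega:\mathbf 1^{\mathrm T}\omega=1\}$. The ball consists of all points of this affine hull within distance $\bar\rho$ of its center.

## Linear Reward Settings

**The PGIRL Weights** PGIRL takes a hyperplane through the $q$ columns of the Gram matrix $A^{\mathrm T}A$ and returns its normal $\omega^A$, scaled as a weight vector. A normal has the same inner product with every column, so for some $\lambda\in\mathbb R$

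$$A^{\mathrm T}A\,\omega^A=\lambda\mathbf 1,\qquad \mathbf 1^{\mathrm T}\omega^A=1. \tag{3}$$

Pirotta and Restelli also describe the weights as a null vector of the Gram matrix. This is the case $\lambda=0$, so (3) covers both descriptions.

**The Original Guarantee** Their Theorem 2 states that, when $\bar\epsilon<\bar\rho$,

$$\|\omega^E-\omega^A\|_2\le\sqrt{2\left(1-\sqrt{1-(\bar\epsilon/\bar\rho)^2}\right)}. \tag{4}$$

When $\bar\epsilon\ge\bar\rho$, they claim only the bound $\sqrt2$ for two vectors of the simplex, which is (1).

## An Analysis of the Approximate Case

We first prove (4) in a stronger form, and then discuss variants of the setting.

**Theorem 1.** *Let $\omega^E\in\Delta$ satisfy (2), let $\omega^A$ satisfy (3), and suppose that $\bar\rho>0$. Then*

$$\|\omega^E-\omega^A\|_2\le\frac{\bar\epsilon}{\sqrt2\,\bar\rho}. \tag{5}$$

*In particular, (4) holds whenever $\bar\epsilon<\bar\rho$.*

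*Proof.* Put $v=\omega^E-\omega^A$, so that $\mathbf 1^{\mathrm T}v=0$. By (3), $(Av)^{\mathrm T}A\omega^A=\lambda\,v^{\mathrm T}\mathbf 1=0$. Since $A\omega^E=Av+A\omega^A$, Pythagoras' theorem and (2) give

$$\|Av\|_2\le\|A\omega^E\|_2=\Big\|\sum_i\omega_i^E(\hat g_i-g_i)\Big\|_2\le\bar\epsilon. \tag{6}$$

Let $Ac$, with $c\in\Delta$, be the center of the inscribed ball, and let $t>0$ satisfy $t\bar\epsilon\le\bar\rho$. The points $A(c\pm tv)$ are affine combinations of the estimates, and by (6) they are within $\bar\rho$ of $Ac$. They therefore lie in the ball, and so in $A\Delta$. By affine independence, $c\pm tv\in\Delta$, and (1) gives

$$2t\|v\|_2\le\sqrt2 .$$

Taking $t=\bar\rho/\bar\epsilon$, or letting $t\to\infty$ if $\bar\epsilon=0$, proves (5).

Finally, $\sqrt{1-r^2}\le1-r^2/2$ for $r\in[0,1]$, so the right side of (4) is at least $\bar\epsilon/\bar\rho$. ∎

This completes the proof of the original theorem. Nothing below is needed for it.

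**Other Norms** The inequalities $c\pm tv\succeq0$ obtained in the proof say that $t|v_i|\le c_i$. Hence

$$|\omega_i^E-\omega_i^A|\le\frac{\bar\epsilon}{\bar\rho}\,c_i\quad\text{for all } i,\qquad\text{and}\qquad\|\omega^E-\omega^A\|_1\le\frac{\bar\epsilon}{\bar\rho}.$$

**Existence and Sign Constraints** System (3) is the first-order condition for $A\omega^A$ to be the point of the affine hull of the estimates nearest to the origin, so it always has a solution. The difference $z$ of two solutions has $\mathbf 1^{\mathrm T}z=0$ and thus $z^{\mathrm T}A^{\mathrm T}Az=0$. The solution is therefore unique when $\bar\rho>0$.

Theorem 1 applies even if this solution has negative entries. In that case (5) also holds for its Euclidean projection onto $\Delta$, since projecting does not increase the distance to $\omega^E\in\Delta$.

The bound holds as well for the constrained algorithm GIRL, whose output $\omega^A$ minimizes $\|A\omega\|_2^2$ over $\Delta$. The derivative of this objective at $\omega^A$ in the feasible direction $v$ is nonnegative. Hence $(Av)^{\mathrm T}A\omega^A\ge0$, which is enough for (6), and the rest of the proof is unchanged.

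**Geometric Interpretation** The right side of (4) is the distance between two unit vectors at an angle of $\arcsin(\bar\epsilon/\bar\rho)$. This suggests a second reading of the theorem, as a statement about unit normals. That reading is true if the errors and the inradius are measured on the points that define the hyperplane, and the inscribed ball again proves it.

**Proposition 2.** *Let $p_1,\dots,p_q$ and $\hat p_1,\dots,\hat p_q$ lie on hyperplanes $H$ and $\hat H$ of $\mathbb R^q$, respectively, with unit normals $n$ and $\hat n$ such that $n^{\mathrm T}\hat n\ge0$. Suppose that $\|p_i-\hat p_i\|_2\le\epsilon$ for all $i$, and that the convex hull of the $\hat p_i$ contains a $(q-1)$-dimensional ball of radius $\rho>\epsilon$. Then*

$$\|n-\hat n\|_2\le\sqrt{2\left(1-\sqrt{1-(\epsilon/\rho)^2}\right)}.$$

*Proof.* Write $H=\{x:n^{\mathrm T}x=b\}$, and let $\alpha\in[0,\pi/2]$ be the angle between the normals. The function $n^{\mathrm T}x-b$ lies in $[-\epsilon,\epsilon]$ at each $\hat p_i$, and hence on the ball. The component of $n$ parallel to $\hat H$ has length $\sin\alpha$, so the values of this function on the ball fill an interval of length $2\rho\sin\alpha$. Thus $\sin\alpha\le\epsilon/\rho$, and the claim follows from $\|n-\hat n\|_2^2=2(1-\cos\alpha)$. ∎

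When $\bar\epsilon$ and $\bar\rho$ are measured on the gradients, as in the original theorem, the simplex normalization matters. The example below shows that (4) can fail if the weights are rescaled to unit Euclidean length.

## Related Work

The algorithms GIRL and PGIRL and the bound (4) are due to Pirotta and Restelli (2016). Their conference paper states the bound without proof, and we are not aware of a proof published elsewhere. We can therefore compare our argument only with analyses of neighboring problems.

Ramponi, Drappo, and Restelli (2020) bound the error in reward weights recovered from a gradient-based learner through least-squares perturbation analysis and the smallest singular value of the Jacobian. In multi-objective optimization, Huang and Chen (2026) show that the minimum-norm convex combination of gradients is Lipschitz in the gradients when these are bounded and stay away from affine dependence. Boissonnat, Dyer, and Ghosh (2013, Lemma 2.4) and Difonzo (2027, Theorem 4.1) control barycentric coordinates through inverse matrices and the altitudes of a simplex. The proof of Theorem 1 works directly with the inscribed ball and needs none of these intermediate quantities.

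Both steps of our proof use classical ideas. The orthogonality behind (6) is the optimality condition for a minimum-norm point, as used by Wolfe (1976) and, for gradients, by Désidéri (2012). Pulling a diameter of an inscribed ball back to a reference simplex is the standard way to bound the inverse of an affine map in finite element analysis (Ciarlet 1978, Theorem 3.1.3). Proposition 2 is an inradius version of Whitney's angle bound (Whitney 1957; Boissonnat, Dyer, and Ghosh 2013, Lemma 2.1). Our contribution is to observe that, once PGIRL is written as (3), the first two ideas suffice and give the optimal constant.

## A Worst-Case Example

Fix $q\ge2$ and $L>0$, and let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Define

$$P=[e_1,\,-e_1,\,Le_3,\dots,Le_q],\qquad u=\frac{\mathbf 1}{q},\qquad w=u+\frac{e_1-e_2}{2q},$$

and set $g_i=P(e_i-w)$ and $\hat g_i=P(e_i-u)$. Then $\omega^E=w\in\Delta$ satisfies (2), and $\omega^A=u$ satisfies (3) with $\lambda=0$. Every error $\hat g_i-g_i$ equals $e_1/q$, so we take $\bar\epsilon=1/q$.

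These gradients arise in a one-state problem with discount $\gamma$, actions $a\sim\mathcal N(\theta,I)$ in $\mathbb R^q$, and features $\phi_i(a)=(1-\gamma)(g_i^{\mathrm T}a-\|a\|_2^2/2)$. Indeed, $J_i(\theta)=g_i^{\mathrm T}\theta-(\|\theta\|_2^2+q)/2$. Thus $\theta^E=0$ is optimal for the weights $w$, and $\nabla_\theta J_i(0)=g_i$.

The convex hull of the estimates is a translate of

$$\Big\{x:\ x_2=0,\quad x_3,\dots,x_q\ge0,\quad |x_1|+\frac1L\sum_{j\ge3}x_j\le1\Big\}.$$

This set lies in the slab $|x_1|\le1$. It contains the ball in $\{x_2=0\}$ with center $(0,0,s,\dots,s)$ and radius $s=(1+2(q-2)/L)^{-1}$. Hence $s\le\bar\rho\le1$, and $\bar\rho\to1$ as $L\to\infty$.

**Tightness** Here $\|\omega^E-\omega^A\|_2=\bar\epsilon/\sqrt2$. The constant $1/\sqrt2$ in (5) therefore cannot be lowered for any $q\ge2$, and (5) is an equality when $q=2$.

**Normalization** Since $w-u$ is orthogonal to $u$, the angle $\alpha$ between $\omega^E$ and $\omega^A$ satisfies $\sin^2\alpha=1/(2q+1)$. On the other hand, $(\bar\epsilon/\bar\rho)^2\to1/q^2$. For $q\ge3$ and large $L$ we obtain $\sin\alpha>\bar\epsilon/\bar\rho$, so the weights rescaled to unit Euclidean length violate (4).

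## Conclusions and Future Work

We proved the PGIRL error bound with one orthogonality relation and one rescaling. The proof improves the bound by a factor of at least $\sqrt2$, attains the best constant, and applies to GIRL as well. It treats all directions of gradient error alike. A natural next step is to replace the inscribed ball with an ellipsoid fitted to the covariance of the gradient estimator.
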